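# A Sharp Growth-Dependent Error Condition for the Inexact Proximal Gradient Algorithm with Line Search on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex composite problems, the proximal gradient algorithm with an Armijo-type line search, exact function values and inexact gradients is known to converge when the gradient errors are summable. We replace summability by a weaker condition that couples the errors with the growth of the objective around its solution set. Neither a Lipschitz gradient nor a Kurdyka–Łojasiewicz inequality is needed. The condition admits nonsummable errors on every finite-dimensional problem with a nonempty bounded solution set. For nonincreasing tolerances $\varepsilon_k\to0$, it is also necessary for convergence on all Hilbert-space problems with a prescribed growth modulus. If $(k+1)\varepsilon_k$ is eventually nondecreasing, it is necessary already in the plane. Under an additional hypothesis on the step sizes, we obtain convergence rates with nonsummable errors.

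**Keywords:** convex optimization, proximal gradient algorithm, line search, inexact gradient, error bound

## 1. Introduction

Consider the convex problem

$$\min_x F(x):=f(x)+h(x),\tag{1}$$

where $f$ is differentiable and $h$ may be nonsmooth. When $f$ is an average of many functions, it is common to replace $\nabla f(x^k)$ by an estimate $g_k$ with

$$\|g_k-\nabla f(x^k)\|\le\varepsilon_k .\tag{2}$$

If the minimizer is not unique, these errors can push the iterates along the solution set forever. We ask which tolerances $\varepsilon_k$ exclude this.

Summability of the errors has been the standard hypothesis since Rockafellar's work on the proximal point algorithm [2]. It was used for forward–backward splitting by Combettes and Wajs [3] and for rates by Schmidt, Le Roux and Bach [4]. For exact gradients, Bello Cruz and Nghia [5] removed the Lipschitz assumption by a line search; see also Salzo [6]. The paper [1] combines that line search with subsampled gradients. Its main theorem gives convergence of the iterates in $\mathbb R^m$ under a summability condition on the errors. Its second theorem gives the rate $o(1/k)$ when the step sizes are also bounded below.

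The Kurdyka–Łojasiewicz frameworks of Frankel, Garrigos and Peypouquet [7] and of Sun et al. [8] also require summable errors. Other work avoids summability through relative error rules [9] or cancellation between errors [10]. When only the magnitudes of nonsummable errors are controlled, available results concern function values or the distance to the solution set [11, 12], approximate solutions [13], or stationarity of cluster points [14]. None of these conclusions rules out drift along the solution set.

We show that the line search itself limits this drift. Under the standing assumptions of Section 2, the results are as follows.

- **Sufficiency (Theorem 1).** The iterates converge under condition (10) below. Every summable sequence satisfies it. On every problem in $\mathbb R^m$ with a bounded solution set, some nonsummable sequences satisfy it too.
- **Necessity for every growth modulus (Theorem 2).** For nonincreasing tolerances, the condition is exact over the class of Hilbert-space problems with a given modulus. If $(k+1)\varepsilon_k$ is eventually nondecreasing, it is exact in $\mathbb R^2$.
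- **Necessity for individual problems (Theorem 3).** For the latter tolerances, consider any nonconstant smooth problem in $\mathbb R^m$, $m\ge2$, with several minimizers and growth of exact order $p>1$. All runs converge if and only if $\sum_k\varepsilon_k^{q/2}/\sqrt{k+1}<\infty$, where $q=p/(p-1)$. For rank-deficient least squares, the critical decay is thus $k^{-1/2}$ rather than $k^{-1}$.

Theorem 4 extends the rate theorem of [1]. To our knowledge, the criterion and its converses are new. The line search is essential: with constant unit steps on $f(t,y)=y^2/2$, the errors $(\varepsilon_k,0)$ cause divergence whenever $\sum\varepsilon_k=\infty$.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space; the setting of [1] is $H=\mathbb R^m$. The functions $f,h:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. The function $f$ is continuously differentiable on an open set containing $\operatorname{dom}h$, and the solution set $S$ of (1) is nonempty. Write

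$$\Delta(x)=F(x)-\min F,\qquad d(x)=\operatorname{dist}(x,S),\qquad a_+=\max\{a,0\}.$$

The operator $\operatorname{prox}_h=(\mathrm{Id}+\partial h)^{-1}$ is nonexpansive, and $x=\operatorname{prox}_h(x-\nabla f(x))$ implies $x\in S$.

**Definition 1.** The *growth modulus* of $F$ is the nondecreasing function

$$r(s)=\sup\{d(x):\Delta(x)\le s\,d(x)\}\in[0,+\infty],\qquad s>0.$$

We say that $F$ has *growth of order* $p>1$ if there are $\mu,\eta>0$ such that $\Delta(x)\ge\mu d(x)^p$ whenever $d(x)\le\eta$. We always write $q=p/(p-1)$.

**Lemma 1.**

1. $d(x)\le\max\{r(s),\Delta(x)/s\}$ for all $x$ and $s>0$.
2. If $H=\mathbb R^m$ and $S$ is bounded, then $r(0+)=0$.
3. Growth of order $p$ implies $r(s)\le(s/\mu)^{q-1}$ for small $s$.

*Proof.* Part 1 follows from the definition. Suppose that $\Delta\ge\lambda>0$ on $\{d=\tau\}$. Convexity along the segment from $x$ to its projection onto $S$ gives $\Delta(x)\ge\lambda d(x)/\tau$ whenever $d(x)\ge\tau$. Hence $r(s)\le\tau$ for $s<\lambda/\tau$. In part 2, such a $\lambda$ exists for every $\tau>0$ by compactness and lower semicontinuity. In part 3, take $\lambda=\mu\tau^p$ for $\tau\le\eta$. ∎

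**Lemma 2** (Opial; see [15]). Suppose that $\|x^k-z\|$ converges for every $z\in S$ and that every weak sequential cluster point of $\{x^k\}$ lies in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.

**Definition 2.** For a nonnegative sequence $\varepsilon_k\to0$ and $j\in\mathbb Z$, put

$$I_j=\{k:2^{-j-1}<\varepsilon_k\le2^{-j}\},\qquad N_j=|I_j|,\qquad E_j=\sum_{k\in I_j}\varepsilon_k .$$

The sequence is a *schedule* if it is positive and nonincreasing. A schedule is *regular* if $(k+1)\varepsilon_k$ is nondecreasing for large $k$.

For example, $1/(k+1)$ is regular, and so is $(k+2)^{-a}\ln^{-\gamma}(k+2)$ for $0<a<1$ and $\gamma\ge0$.

## 3. Algorithm and Convergence Analysis

### 3.1. The inexact proximal gradient algorithm

With an inexact gradient, backtracking need not terminate. We therefore allow a floor $\zeta_k$ on the trial steps, a device also used in [14].

**Algorithm 1.**

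*Step 1.* Choose $\theta\in(0,1)$, $x^0\in\operatorname{dom}h$ and $\zeta_k\in[0,1]$ with $\zeta_k\to0$. Set $k=0$.

*Step 2.* Obtain $g_k$ satisfying (2), and set

$$J_k=\operatorname{prox}_h(x^k-g_k),\qquad u_k=x^k-J_k,\qquad D_k=h(x^k)-h(J_k)+\langle g_k,u_k\rangle .$$

*Step 3.* Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ with $\beta\ge\zeta_k$ and

$$F(x^k-\beta u_k)\le F(x^k)-\beta\left(D_k-\tfrac12\|u_k\|^2\right).\tag{3}$$

If there is none, set $\beta_k=0$.

*Step 4.* Set $x^{k+1}=x^k-\beta_ku_k$, increase $k$, and return to Step 2.

A *run* is any infinite sequence generated in this way, without a stopping test. The choice $\zeta_k\equiv0$ covers every infinite sequence generated by the algorithm of [1]. Positive floors make every line search finite.

For a run and $z\in S$, write $\Delta_k=\Delta(x^k)$, $d_k=d(x^k)$, $l_k=\|x^{k+1}-x^k\|$ and

$$V_k(z)=\left(\|x^k-z\|^2+2\Delta_k\right)^{1/2},\qquad W_k=\min_{z\in S}V_k(z)=\left(d_k^2+2\Delta_k\right)^{1/2}.$$

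The following one-step estimates are essentially those of [1, 5].

**Proposition 1.** The sequence $\Delta_k$ is nonincreasing, and for all $k$ and $z\in S$,

$$l_k^2\le2\beta_k(\Delta_k-\Delta_{k+1}),\tag{4}$$

$$V_{k+1}(z)^2\le V_k(z)^2-2\beta_k\Delta_k+2\beta_k\varepsilon_k\|x^k-z\|.\tag{5}$$

If $\beta_k<1$, there is $\hat\beta_k\in(0,1]$ such that

$$\hat\beta_k\le\theta^{-1}\max\left\{\beta_k,\zeta_k,\tfrac1{k+1}\right\},\qquad \|u_k\|\le2\|g_k-\nabla f(x^k-\hat\beta_ku_k)\|.\tag{6}$$

*Proof.* Since $u_k-g_k\in\partial h(J_k)$, every $z\in\operatorname{dom}h$ satisfies

$$\langle u_k,z-x^k\rangle\le h(z)-h(x^k)+\langle g_k,z-x^k\rangle+D_k-\|u_k\|^2.\tag{7}$$

Taking $z=x^k$ gives $D_k\ge\|u_k\|^2$. By (3), which also holds for $\beta=0$,

$$\Delta_k-\Delta_{k+1}\ge\beta_k\left(D_k-\tfrac12\|u_k\|^2\right)\ge\tfrac12\beta_k\|u_k\|^2 .$$

This proves monotonicity and (4).

For $z\in S$, convexity of $f$ and (2) bound the right side of (7) by $-\Delta_k+\varepsilon_k\|x^k-z\|+D_k-\|u_k\|^2$. Using $\beta_k^2\le\beta_k$, we obtain

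$$\begin{aligned}\|x^{k+1}-z\|^2-\|x^k-z\|^2&=2\beta_k\langle u_k,z-x^k\rangle+\beta_k^2\|u_k\|^2\\&\le-2\beta_k\Delta_k+2\beta_k\varepsilon_k\|x^k-z\|+2(\Delta_k-\Delta_{k+1}),\end{aligned}$$

which is (5).

If $0<\beta_k<1$, let $\hat\beta_k=\beta_k/\theta$. If $\beta_k=0$, let $\hat\beta_k$ be the smallest power of $\theta$ that is at least $\max\{\zeta_k,1/(k+1)\}$. In both cases $\hat\beta_k$ violates (3). With $y=x^k-\hat\beta_ku_k$, convexity of $h$ and then of $f$ gives

$$-\hat\beta_k\langle g_k,u_k\rangle+\tfrac12\hat\beta_k\|u_k\|^2<f(y)-f(x^k)\le-\hat\beta_k\langle\nabla f(y),u_k\rangle .$$

The Cauchy–Schwarz inequality yields (6). ∎

Define

$$\pi_k=\min\{\beta_k\varepsilon_k,l_k\},\qquad P_k=W_k+\sqrt{\Delta_k},\qquad \mathcal N=\{k:\Delta_k<2\varepsilon_kd_k\}.$$

The next proposition shows that $\pi_k$ bounds the harm done by step $k$. It also shows that the steps outside $\mathcal N$ do finite total harm, whatever the errors are.

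**Proposition 2.** For all $k$ and $z\in S$, we have $V_{k+1}(z)\le V_k(z)+\pi_k$. Moreover,

$$W_{k+1}^2\le W_k^2-\beta_k\Delta_k\qquad(k\notin\mathcal N),\tag{8}$$

$$\sum_{k\ge0}\pi_k\le2P_0+3\sum_{k\in\mathcal N}\pi_k .\tag{9}$$

*Proof.* Inequality (5) gives $V_{k+1}(z)\le V_k(z)+\beta_k\varepsilon_k$. The triangle inequality and $\Delta_{k+1}\le\Delta_k$ give $V_{k+1}(z)\le V_k(z)+l_k$. This proves the first claim, and hence $P_{k+1}\le P_k+\pi_k$. Applying (5) at the projection of $x^k$ onto $S$ gives (8).

We claim that $\pi_k\le2(P_k-P_{k+1})$ for $k\notin\mathcal N$. If $\Delta_k=0$, both sides vanish. Otherwise $d_k>0$, and (8) gives

$$W_k-W_{k+1}\ge\frac{\beta_k\Delta_k}{2W_k}.$$

If $\Delta_k\le d_k^2$, then $W_k\le2d_k$. Since $\Delta_k\ge2\varepsilon_kd_k$, we get $W_k-W_{k+1}\ge\beta_k\varepsilon_k/2$, and the claim follows.

If $\Delta_k>d_k^2$, then $W_k\le2\sqrt{\Delta_k}$, so $W_k-W_{k+1}\ge\beta_k\sqrt{\Delta_k}/4$. By (4),

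$$l_k^2\le4\beta_k\sqrt{\Delta_k}\left(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\right)\le16(W_k-W_{k+1})\left(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\right).$$

The arithmetic–geometric mean inequality gives $l_k\le2(P_k-P_{k+1})$, which proves the claim.

For $k\in\mathcal N$, the bound $P_{k+1}\le P_k+\pi_k$ gives $\pi_k\le2(P_k-P_{k+1})+3\pi_k$. Summing over all $k$ proves (9). ∎

**Theorem 1.** Suppose that $\varepsilon_k\to0$ and

$$\boxed{\ \sum_j\min\left\{E_j,\ \sqrt{E_j\,r(2^{1-j})}\right\}<\infty\ }\tag{10}$$

where the $j$-th term means $E_j$ if $r(2^{1-j})=\infty$. Then every run converges weakly to a point of $S$. The convergence is in norm if $H=\mathbb R^m$ or $r(0+)=0$.

Since $\sum_jE_j=\sum_k\varepsilon_k$, this contains the main theorem of [1].

*Proof.* Put $r_j=r(2^{1-j})$, and suppose that $r_j<\infty$. For $k\in\mathcal N\cap I_j$ we have $\Delta_k<2^{1-j}d_k$. Hence $d_k\le r_j$ and $\Delta_k\le2^{1-j}r_j$. Applying this at the first such index, and using (4) and monotonicity, gives

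$$\sum_{k\in\mathcal N\cap I_j}l_k^2\le2^{2-j}r_j .$$

Since $N_j\le2^{j+1}E_j$, the Cauchy–Schwarz inequality yields

$$\sum_{k\in\mathcal N\cap I_j}\pi_k\le\min\left\{E_j,\sqrt{8E_jr_j}\right\}.$$

The bound $E_j$ also holds when $r_j=\infty$, and indices with $\varepsilon_k=0$ lie outside $\mathcal N$. Thus (9) and (10) give $\sum\pi_k<\infty$.

By Proposition 2, $V_k(z)$ converges for each $z\in S$. Since $\Delta_k$ converges, so does $\|x^k-z\|$. In particular, the run is bounded.

*Case 1: $\Delta_k\to0$.* Every weak sequential cluster point lies in $S$ by weak lower semicontinuity, so Lemma 2 applies. If $r(0+)=0$, Lemma 1 gives $d_k\to0$, and so $W_k\to0$. Let $z$ be the projection of $x^K$ onto $S$. For $k\ge K$,

$$\|x^k-z\|\le W_K+\sum_{i\ge K}\pi_i .$$

The right side tends to zero as $K\to\infty$, so the run is a Cauchy sequence.

*Case 2: $\inf_k\Delta_k>0$.* Since $\varepsilon_kd_k\to0$, the set $\mathcal N$ is finite, and (8) gives $\sum\beta_k<\infty$. By (4), $l_k\le\beta_k/2+\Delta_k-\Delta_{k+1}$. Hence $x^k$ converges in norm to some $\bar x$, and $\bar x\in\operatorname{dom}h$ by lower semicontinuity. Consequently

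$$g_k\to\nabla f(\bar x),\qquad u_k\to\bar u:=\bar x-\operatorname{prox}_h(\bar x-\nabla f(\bar x)).$$

For large $k$, (6) applies with $\hat\beta_k\to0$. It gives $\bar u=0$, so $\bar x\in S$. ∎

**Corollary 1.**

1. If $r(0+)=0$, some nonsummable schedule satisfies (10). This applies whenever $H=\mathbb R^m$ and $S$ is bounded.
2. Suppose that $F$ has growth of order $p$. Every run converges in norm to a minimizer if $\sum\varepsilon_k^\omega<\infty$ for some $\omega\in(0,q)$, or if $\varepsilon_k$ is a schedule with
$$\sum_k\frac{\varepsilon_k^{q/2}}{\sqrt{k+1}}<\infty .\tag{11}$$
3. Suppose that $F$ has growth of order $p\ge2$. Let the $g_k$ be random, possibly biased, with $\mathbb E\|g_k-\nabla f(x^k)\|^2\le C(k+1)^{-b}$ and $b>2/q$. Then $x^k$ converges in norm to a minimizer almost surely.

*Proof.* For part 1, choose $0\le j_1<j_2<\cdots$ with $r(2^{1-j_n})\le4^{-n}$, and list each value $2^{-j_n}$ exactly $2^{j_n}$ times. Then $E_{j_n}=1$, and the series (10) is at most $\sum2^{-n}$.

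For part 2, by Lemma 1 it suffices to show that $\sum_j2^{-jq/2}\sqrt{N_j}<\infty$. Under the first hypothesis this follows from $N_j=O(2^{j\omega})$. For a schedule,

$$\sqrt{N_j}\le\sum_{k:\ \varepsilon_k>2^{-j-1}}(k+1)^{-1/2}.$$

Exchanging the order of summation bounds the series by a constant multiple of (11).

For part 3, choose $\omega\in(2/b,q)$ and put $\varepsilon_k=\|g_k-\nabla f(x^k)\|$. Since $\omega<2$, Jensen's inequality gives $\mathbb E\sum\varepsilon_k^\omega<\infty$. Apply part 2 to almost every sample path. ∎

For example, under quadratic growth and independent unbiased sampling with bounded variance, batches of size $k^{1+\delta}$ suffice for any $\delta>0$. Making the root-mean-square error bounds summable would require an exponent greater than $2$.

### 3.2. Necessity of the error condition

Let $\varrho:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varrho(0+)=0$. We say that $F$ has *$\varrho$-growth* if, for some $c>0$, $r(s)\le\varrho(cs)$ for all small $s$.

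**Theorem 2.** For every such $\varrho$ and every schedule $\varepsilon_k$, the following are equivalent.

- **(a)** $\sum_j\min\left\{E_j,\sqrt{E_j\,\varrho(c2^{-j})}\right\}<\infty$ for every $c>0$.
- **(b)** In every Hilbert space, every run on every problem with $\varrho$-growth converges in norm to a minimizer.

If (a) fails, some problem with $\varrho$-growth on $\mathbb R\times\ell^2$ has a bounded run with $\beta_k\equiv1$ that does not converge weakly. If the schedule is also regular, such a problem and run exist on $\mathbb R^2$.

*Proof.* Theorem 1 shows that (a) implies (b). Suppose that the series in (a) diverges for some $c$.

**Step 1: common setup.** Choose a residue class of $j$ modulo $10$ on which the series diverges. List the $j\ge0$ in this class with $N_j>0$ as $j_1<j_2<\cdots$. The iterations in $I_{j_n}$ are consecutive, and we call them *stage $n$*. Put

$$\nu_n=N_{j_n},\qquad s_n=2^{-j_n-3},\qquad M_n=\nu_ns_n,\qquad\rho_n=\tfrac16\varrho(c2^{-j_n}).$$

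Then $s_{n+1}\le2^{-10}s_n$, and $\varepsilon_k>4s_n$ for every $k$ in or before stage $n$. Since $E_{j_n}\le8M_n$,

$$\sum_n\min\left\{M_n,\sqrt{M_n\rho_n}\right\}=\infty .\tag{12}$$

Define

$$\psi(\tau)=\sum_{j\ge0}2^{-j-7}\left(\tau-\tfrac12\varrho(c2^{-j})\right)_+ .$$

This function is convex and nondecreasing, and it is positive exactly for $\tau>0$. If $\tau\le3\rho_n$, the terms with $j\le j_n$ vanish, so $\psi$ has a subgradient in $[0,s_n/16]$ at $\tau$.

If $\tau\ge\varrho(c2^{-j})$, then $\psi(\tau)\ge2^{-j-8}\tau$. Hence any objective with $\Delta\ge\psi\circ d$ satisfies

$$r(s)\le\varrho(c2^{-j})\le\varrho(2^9cs)\qquad\text{for }2^{-j-9}\le s<2^{-j-8},\ j\ge0,$$

and so has $\varrho$-growth.

We take $f=0$. We shall construct $h$ and a sequence $x^k$ that moves only during the stages. Every point of stage $n$, including its first and last points, will carry a subgradient $v\in\partial h$ with $\|v\|\le2s_n$. For each step $u=x^k-x^{k+1}$ of the stage, the subgradient at $x^{k+1}$ will satisfy

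$$\|u\|\le s_n,\qquad\langle v,u\rangle\ge\tfrac12\|u\|^2 .\tag{13}$$

Such a sequence is a run. Indeed, $g_k=u-v$ has norm at most $3s_n<\varepsilon_k$ and gives $J_k=x^{k+1}$. For $f=0$, test (3) with $\beta=1$ is exactly the second inequality in (13). Outside the stages, take $g_k=-v$, where $v$ is the subgradient at the first point of the next stage. Then (2) holds, $u_k=0$, and $\beta_k=1$.

**Step 2: construction in $\mathbb R\times\ell^2$.** Let $a_n=\min\{M_n/16,\rho_n\}$. Group the stages into consecutive blocks $B_1,B_2,\dots$, closing a block at the first $n$ for which its accumulated sum of the $a$'s is at least $\rho_n$. Every block is finite because $\rho_n\to0$. For $n\in B_i$, put

$$A_i=\sum_{n'\in B_i}a_{n'},\qquad T_n=\sum_{n'\in B_i,\ n'\ge n}a_{n'} .$$

We have $T_n\le2\rho_n$. For the last index $n^*$ of the block, this follows from $T_{n^*}=a_{n^*}$. For the other indices, $T_n\le A_i<\rho_{n^*-1}+a_{n^*}\le2\rho_n$. Applying this bound at the first index of $B_{i+1}$ gives

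$$A_{i+1}\le2\rho_{n^*}\le2\min\{A_i,\rho_n\}\qquad(n\in B_i).$$

In particular, $\lambda_i:=A_{i+1}/A_i\le2$.

Let $\phi_i:\mathbb R\to\mathbb R$ be continuous, vanish on $(-\infty,0]$, have slope $s_n$ on $[T_n-a_n,T_n]$ for $n\in B_i$, and keep its largest slope beyond $A_i$. It is convex. Set

$$h(t,y)=\psi(\|y\|)+\sum_i\phi_i(y_i).$$

This function is convex and Lipschitz, with $S=\mathbb R\times\{0\}$ and $\Delta\ge\psi\circ d$.

Let $e_i$ be the unit vectors of $\ell^2$, and start at $(0,A_1e_1)$. During stage $n\in B_i$, put $\alpha=a_n/\nu_n\le s_n/16$ and

$$y^{k+1}=y^k-\alpha(e_i-\lambda_ie_{i+1}),\qquad t_{k+1}=t_k\pm\sqrt{\alpha s_n/2}.$$

Block $B_i$ thus carries $y$ from $A_ie_i$ to $A_{i+1}e_{i+1}$. During stage $n$, only the coordinates $y_i\in[T_n-a_n,T_n]$ and $y_{i+1}\in[0,A_{i+1}]$ can be nonzero, so $\|y\|\le3\rho_n$. There is therefore a subgradient

$$v=(0,\ s_ne_i+\sigma e_{i+1}+\xi),\qquad0\le\sigma\le s_n/16,\quad\|\xi\|\le s_n/16 .$$

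It satisfies $\|v\|\le2s_n$, and

$$\langle v,u\rangle\ge\alpha s_n\left(1-\tfrac2{16}-\tfrac3{16}\right)\ge\tfrac12\alpha s_n,\qquad\|u\|^2\le5\alpha^2+\tfrac12\alpha s_n\le\alpha s_n .$$

Hence (13) holds.

The coordinate $t$ travels a total distance $\sum_n\sqrt{M_na_n/2}$, which is infinite by (12). Choose the sign $+$ until $t\ge1$, then $-$ until $t\le-1$, and repeat. The run is bounded and does not converge weakly.

**Step 3: construction in $\mathbb R^2$ for a regular schedule.** Let $K_j=|\{k:\varepsilon_k>2^{-j-1}\}|$. Regularity gives $\varepsilon_{2K-1}\ge\varepsilon_{K-1}/2$ for large $K$, so $K_j\ge2K_{j-1}$ for large $j$. Thus $N_j\ge K_{j-1}\ge N_{j-1}$ for large $j$, and $\liminf2^{-j}N_j>0$. After discarding finitely many stages, we may assume that $\nu_n$ is nondecreasing and that, for some $b>0$,

$$M_n\ge b,\qquad\rho_n\le b/32,\qquad s_n\le b/4 .$$

Put $\kappa=2/b$, $T=1/(2\kappa)$ and $w(t,y)=y+\kappa t^2$. We describe the run in the coordinates $(t,w)$. The coordinate $t$ will sweep back and forth across $[-T,T]$. Stage $n$ has height $a_n=\gamma_n\rho_n$ and length $L_n=\frac14\sqrt{M_na_n}$, where $\gamma_n$ is chosen as follows.

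Begin at $t=-T$ with $\gamma=1$. Within a sweep, keep $\gamma$ constant and advance by $L_n$ in stage $n$. By (12), some first stage $n$ would reach or pass the opposite endpoint. Reduce this $\gamma_n$, if necessary, so that the endpoint is reached exactly, and call $n$ *terminal*. Begin the next sweep with $\gamma=\gamma_n/2$. The heights are positive and nonincreasing, $a_n\le\rho_n$, and $a_{n+1}\le a_n/2$ for terminal $n$.

During stage $n$, let $t$ advance in $\nu_n$ equal steps of size $\tau=L_n/\nu_n$, while $w$ decreases from $a_n$ to $a_{n+1}$ in equal steps. This sequence is bounded and divergent.

For terminal $n$, put $\chi_n\equiv a_{n+1}$ and $\kappa_n=0$. Otherwise, let $\bar t_n$ lie at distance $L_n$ behind the starting abscissa of stage $n$, and put

$$\chi_n(t)=\tfrac12a_{n+1}+\kappa_n(t-\bar t_n)^2,\qquad\kappa_n=\frac{a_{n+1}}{8L_n^2}\le\frac2{M_n}\le\kappa .$$

Each $w-\chi_n$ is convex, so

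$$h=\psi(w)+\sum_ns_n(w-\chi_n)_+$$

is finite and convex. Its solution set is $\{w\le0\}$. Since $d\le w_+$, we have $\Delta\ge\psi\circ d$.

Along the sequence, $w\ge\chi_n$ during stage $n$, and $w\le\chi_n$ from the end of that stage onward. This is clear for terminal $n$. For other $n$, the value $\chi_n(t)$ increases to $a_{n+1}$ during stage $n$ and keeps increasing for the rest of that sweep. In all later sweeps, $w\le a_{n+1}/2\le\chi_n$.

At a point of stage $n$ we may therefore take

$$v=\xi\nabla w+\sum_{i\in Q}s_i\nabla(w-\chi_i),\qquad Q=\{i\ge n:\chi_i(t)\le w\}\ni n,\quad0\le\xi\le s_n/16 .$$

For $i\in Q$ we have $\chi_i(t)\le a_n$, and hence

$$|\chi_i'(t)|\le2\sqrt{\kappa_ia_n}\le\sqrt{8a_n/M_i}\le\tfrac12 .\tag{14}$$

Also $|2\kappa t|\le1$, and $\sigma:=\xi+\sum_{i\in Q}s_i$ lies in $[s_n,1.07s_n]$. Thus $\|v\|\le\sigma\sqrt{13}/2\le2s_n$.

Put $\alpha=a_n/\nu_n$. Then $\alpha\le s_n/32$ and $\tau^2=\alpha s_n/16$, so

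$$\|u\|^2\le\tau^2+(\tau+\alpha)^2\le3\tau^2+2\alpha^2\le\tfrac14\alpha s_n .$$

Evaluating $v$ at $x^{k+1}$ gives

$$\langle v,u\rangle=\sigma\frac{a_n-a_{n+1}}{\nu_n}-\sigma\kappa\tau^2+\sum_{i\in Q}s_i\chi_i'(t_{k+1})(t_{k+1}-t_k).$$

We estimate these terms separately.

- The first term and the summand $i=n$ total at least $\alpha s_n/4$. For terminal $n$, use $a_{n+1}\le a_n/2$. Otherwise, that summand is at least $2s_n\kappa_nL_n\tau=s_na_{n+1}/(4\nu_n)$.
- Since $\sigma\le2s_n$ and $s_n\le b/4$, we have $\sigma\kappa\tau^2\le\alpha s_n/16$.
- By (14) and $\nu_i\ge\nu_n$, each summand with $i>n$ has absolute value at most $\alpha\sqrt{s_is_n}$. These bounds total at most $\alpha s_n/31$.

Hence $\langle v,u\rangle\ge\alpha s_n/8\ge\frac12\|u\|^2$, and (13) holds. ∎

For example, if $\varepsilon_k=1/(k+1)$, then $E_j\to\ln2$. All runs on all planar problems with $\varrho$-growth therefore converge if and only if $\int_0^1\sqrt{\varrho(s)}\,ds/s<\infty$.

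Theorem 2 constructs an unfavourable objective. The next result shows that, for growth of exact order $p$, the obstruction occurs on each smooth problem with several minimizers.

**Theorem 3.** Let $H=\mathbb R^m$ with $m\ge2$, let $h=0$, and suppose that $S$ is neither a point nor $\mathbb R^m$. Suppose that, for some $p>1$ and $\mu,\Lambda,\eta>0$,

$$\mu d(x)^p\le\Delta(x)\le\Lambda d(x)^p\qquad\text{whenever }d(x)\le\eta .$$

For a regular schedule, all runs from all starting points converge if and only if (11) holds.

*Proof.* Sufficiency is Corollary 1. Suppose that (11) fails.

Put $\bar\delta=\mu(\eta/2)^p$. By convexity, $\Delta(x)\le\bar\delta$ implies $d(x)\le\eta/2$. For such $x\notin S$, moving a distance $d(x)$ in the gradient direction gives $d(x)\|\nabla f(x)\|\le\Lambda(2d(x))^p$. Hence, for some $C_0>0$,

$$\|\nabla f(x)\|\le C_0\Delta(x)^{1/q}\qquad\text{whenever }\Delta(x)\le\bar\delta .\tag{15}$$

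*Parametrizing the level sets.* Choose $z_0$, a vector $w\ne0$ and a unit vector $e\perp w$ such that $z_t:=z_0+tw\in S$ for $|t|\le3$ and $\langle e,\cdot\rangle$ is bounded above on $S$. If $S$ has empty interior, take $e$ normal to its affine hull. Otherwise, take $e$ to be the outer normal of a half-space containing $S$, and choose $z_0,w$ so that $S$ contains a closed ball of a fixed radius $\nu>0$ around each $z_t$.

For $|t|\le3$ and $0\le\delta\le\bar\delta$, define

$$G(t,\delta)=\max\{y:\Delta(z_t+ye)\le\delta\},\qquad X(t,\delta)=z_t+G(t,\delta)e .$$

The function $G$ is jointly concave and takes values in some bounded interval $[0,B]$. Thus $G(\cdot,\delta)$ is $B$-Lipschitz on $[-2,2]$. By continuity of $f$, $\Delta(X(t,\delta))=\delta$.

We claim that $G(t,\delta)-G(t,0)\le C\,d(X(t,\delta))$ for a constant $C$. If $S$ has empty interior, this holds with $C=1$. Otherwise, let $X=X(t,\delta)$ with $\delta>0$, let $z$ be its projection onto $S$, and write $d=\|X-z\|$. Then

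$$z_t+\frac{\nu}{\nu+d}G(t,\delta)e=\frac{\nu}{\nu+d}z+\frac d{\nu+d}\left(z_t+\nu\frac{X-z}d\right)\in S .$$

Therefore $G(t,\delta)-G(t,0)\le Bd/\nu$, as claimed.

We have $d(X(t,\delta))\le(\delta/\mu)^{1/p}$. For $0\le\delta'\le\delta$ with $\delta>0$, concavity gives

$$0\le G(t,\delta)-G(t,\delta')\le\frac{\delta-\delta'}{\delta}\bigl(G(t,\delta)-G(t,0)\bigr).$$

Consequently, for some $C_1>0$ and all $t,t'\in[-2,2]$,

$$\|X(t,\delta)-X(t',\delta')\|\le C_1\left(|t-t'|+(\delta-\delta')\delta^{-1/q}\right).\tag{16}$$

*Constructing the run.* Put $\delta_k=(\varepsilon_k/(2C_0))^q$ and $\omega_k=\sqrt{\delta_k-\delta_{k+1}}$. For large $k$, regularity gives $\delta_{k+1}\ge\delta_k\left(\frac{k+1}{k+2}\right)^q$, and so $\omega_k^2\le q\delta_k/(k+1)$. It follows that

$$\frac{\omega_k^2}{\varepsilon_k^2}=O\!\left(\frac{\varepsilon_k^{q-1}}{(k+1)\varepsilon_k}\right)\to0,\qquad\omega_k\ge\sqrt{\frac{k+1}q}\left(\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\right).$$

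Since (11) fails,

$$\sum_k\sqrt{k+1}\left(\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\right)=\sum_k\left(\sqrt{k+1}-\sqrt k\right)\sqrt{\delta_k}=\infty .$$

Thus $\sum\omega_k=\infty$.

From a sufficiently large index $k_0$ onward, choose $t_k\in[-2,2]$ with $|t_{k+1}-t_k|=\omega_k/(2C_1)$ such that both $t_k\ge1$ and $t_k\le-1$ occur infinitely often. Set $x^k=X(t_k,\delta_k)$ and $g_k=x^k-x^{k+1}$. By (16) and $\omega_k=o(\varepsilon_k)$,

$$\|g_k\|\le\omega_k\le\varepsilon_k/2 .$$

Together with (15), this gives (2). Test (3) accepts $\beta=1$, because $f(x^k)-f(x^{k+1})=\omega_k^2\ge\frac12\|g_k\|^2$. For $k<k_0$, take $x^k=x^{k_0}$ and $g_k=0$, which is admissible because $\varepsilon_k\ge\varepsilon_{k_0}$. The resulting run diverges, since $\langle x^k-z_0,w\rangle=t_k\|w\|^2$ for $k\ge k_0$. ∎

Theorem 3 applies with $p=2$ to every $f(x)=\frac12\|Ax-b\|^2$ with $A\ne0$ and $\ker A\ne\{0\}$. On each such problem, the tolerances $(k+2)^{-1/2}\ln^{-\gamma}(k+2)$, $\gamma\ge0$, guarantee convergence exactly when $\gamma>1$. In particular, square summability is not sufficient.

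### 3.3. Convergence rate of Algorithm 1

The rate theorem of [1] assumes that the step sizes are bounded below. We use the weaker hypothesis that, for some $\beta,\kappa>0$ and every large $k$,

$$\beta_k\ge\beta\qquad\text{or}\qquad\Delta_k\le\kappa\varepsilon_kd_k .\tag{17}$$

**Theorem 4.** Let a run satisfy (17).

1. If $d_k\to0$ and $\sup_n\sum_{k=n}^{2n}\varepsilon_k<\infty$, then $\Delta_k=o(1/k)$. The error condition includes both summable errors and $\varepsilon_k=O(1/k)$.
2. If $F$ has growth of order $p$ and $\varepsilon_k=O(k^{-a})$ with $1/q<a\le1$, then the run converges to some $x_*\in S$, and
$$\Delta_k=O(k^{-aq}),\qquad\|x^k-x_*\|=O\left(k^{-(aq-1)/2}\right).$$

*Proof.* Inequality (5) gives $2\beta_k\Delta_k\le W_k^2-W_{k+1}^2+2\varepsilon_kd_k$. Hypothesis (17) gives $\Delta_k\le\beta_k\Delta_k/\beta+\kappa\varepsilon_kd_k$. Summing and using monotonicity, we obtain for large $n$

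$$n\Delta_{2n}\le C\left(d_n^2+\Delta_n+\sum_{k=n}^{2n-1}\varepsilon_kd_k\right).\tag{18}$$

In part 1, the right side is bounded, so $\Delta_n\to0$. The right side then tends to zero, and monotonicity gives $k\Delta_k\to0$.

In part 2, Corollary 1 gives norm convergence, and (18) gives $\Delta_k\to0$. For large $n$ and $k\ge n$, we have $d_k\le(\Delta_n/\mu)^{1/p}$. Put $\gamma=\min\{1,2/p\}$ and $b_i=2^{iaq}\Delta_{2^i}$. For large $i$, (18) yields

$$b_{i+1}\le C'\left(2^{-i(1-aq(1-\gamma))}b_i^\gamma+b_i^{1/p}\right).$$

Since $aq(1-\gamma)<1$, $\gamma\le1$ and $p>1$, we eventually have $b_{i+1}\le b_i/2+C''$. Thus $b_i$ is bounded, which proves the rate for $\Delta_k$. Finally, (4) gives

$$\sum_{2^i\le k<2^{i+1}}l_k\le\left(2^{i+1}\Delta_{2^i}\right)^{1/2}=O\left(2^{-i(aq-1)/2}\right).$$

Summing these bounds proves the rate for the iterates. ∎

For smooth problems, (17) follows from local Lipschitz continuity of the gradient.

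**Proposition 3.** Suppose that $h=0$, $\varepsilon_k\to0$, and $x^k\to x_*\in S$ in norm. If $\nabla f$ is $L$-Lipschitz near $x_*$ with $L>0$, then (17) holds with $\beta=\min\{1,\theta/(4L)\}$ and $\kappa=5$.

*Proof.* Here $u_k=g_k\to0$. If $k$ is large and $\beta_k<\beta$, then (6) holds with $\hat\beta_k\le1/(4L)$. It gives $\|g_k\|\le2\varepsilon_k+\frac12\|g_k\|$. Hence $\|\nabla f(x^k)\|\le5\varepsilon_k$, and convexity gives $\Delta_k\le5\varepsilon_kd_k$. ∎

## 4. Conclusion

For convex problems with exact function values, the line search allows summability of the gradient errors to be replaced by condition (10). For each prescribed growth modulus, the resulting criterion is exact for all schedules in Hilbert space and for all regular schedules in the plane.

Two questions remain open here. We have not determined whether a weaker condition suffices in a fixed finite dimension for irregular schedules. We have also not treated errors in the function values used by the line search.
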